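\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\load}{\tilde{\rho}}

\begin{document}
\title{A One-Cycle Proof of the Bounded Delay-Moment Conditions in the Decoupled Model of Wireless LANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential backoff can make the mean packet delay infinite at a station that is not saturated. Zhang, Liew and Chen determined when this happens in the decoupled model of a wireless LAN. In that model, arrivals are Poisson, attempts collide independently with a fixed probability $p_c$, and each collision multiplies the contention window by $r>1$, with no cap and no retry limit. The mean delay is finite exactly when the load is below one and $p_c<1/r^2$. For the variance, the second condition becomes $p_c<1/r^3$.

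We give a short, self-contained proof of this theorem. It regroups one sum over the packets served between two vacations. The resulting relation yields stability, sufficiency and necessity together, without transforms, the vacation decomposition, the Pollaczek--Khinchine formula or the Kiefer--Wolfowitz theorem. In the same model, the proof covers every real order $k>0$, with threshold $1/r^{k+1}$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Summary of Contributions}
A wireless local area network (WLAN) that carries delay-sensitive traffic must do more than keep its queues stable. Under exponential backoff (EB), a run of collisions leaves a packet with a very large contention window, and every packet behind it has to wait. Zhang, Liew and Chen \cite{ZLC} quantified this effect for WLANs with multi-packet reception (MPR), under the assumptions listed in Section I-C. Let $X$ be the medium-access delay, $\lambda$ the arrival rate at a station, $\load=\lambda\E[X]$ its load, and $D$ the steady-state packet delay. Let $p_c$ be the collision probability and $r$ the backoff factor. Their main result \cite[Theorem 3]{ZLC} is
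\begin{equation}\label{eq:goal}
\begin{aligned}
\E[D]<\infty &\iff \load<1 \text{ and } p_c<1/r^2,\\
\Var[D]<\infty &\iff \load<1 \text{ and } p_c<1/r^3.
\end{aligned}
\end{equation}
Their definitions of safely sustainable throughput rest on these conditions.

The purpose of this paper is to prove \eqref{eq:goal} from the definition of the model with as little work as possible. Under the same assumptions, we do the following.
\begin{itemize}
\item We compare $X$ with $r^R$, where $R$ is the number of attempts. Finiteness of a moment of $X$ then reduces to convergence of a geometric series.
\item We replace all the queueing theory by one relation, Lemma \ref{lem:cycle}. A single test function in it proves stability and the moment bound at once, and two more prove the converse. The argument is the same for every real order $k>0$.
\item We give a short calculation for the operating-point theorem \cite[Theorem 1]{ZLC}, valid for any MPR capability and any positive slot lengths. The proof in \cite{ZLC} is written out for single-packet reception and equal slot lengths.
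\end{itemize}
The outside facts we use are Tonelli's theorem, monotone and dominated convergence, and the strong law of large numbers.

\subsection{Related Work}
Earlier work concerns either the access delay or the queue that builds up behind it. On the first topic, Yang and Yum \cite{Yang} and Sakurai and Vu \cite{Sakurai} showed that EB makes high moments infinite. Cho and Jiang \cite{Cho} found the threshold for fractional moments of the total backoff count of a packet, using H\"older's inequality and the ratio test. The proof in \cite{ZLC} finds the leading terms in the derivatives of a transform.

On the second topic, \cite{ZLC} and the Aloha study \cite{Liew} quote the delay transform of the $M/G/1$ queue with multiple vacations \cite{Doshi} and differentiate it. Dai and Lee \cite{Dai} and Yin, Wong and Lee \cite{Yin} obtain mean-delay conditions in related models from the Pollaczek--Khinchine formula. The shortest route to \eqref{eq:goal} that we know how to assemble from the literature combines four results: the moment criterion for $X$, the stability criterion for the queue, the vacation decomposition \cite{Fuhrmann}, and either the Pollaczek--Khinchine formula or the Kiefer--Wolfowitz moment theorem \cite{KW}. Here Lemma \ref{lem:cycle} does the work of the last three.

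The ideas behind our argument are classical. The recursion \eqref{eq:walk} is Lindley's \cite{Lindley}, stopped when the buffer empties. Identity \eqref{eq:balance} is an integrated form of the level-crossing equation \cite{Brill,Cohen}, which has also been applied to vacation models \cite{Shanthikumar}. Bounding stationary moments by summing a drift inequality is the method of Tweedie \cite{Tweedie}. Submultiplicative weights were used for the maximum of a random walk by Sgibnev \cite{Sgibnev}. Our contribution is to combine these ideas so that one calculation gives all of \eqref{eq:goal}. We claim no new result about general queues.

\subsection{Assumptions}
We use the model of \cite{ZLC}. A tagged station has an infinite first-in first-out buffer and Poisson arrivals of rate $\lambda>0$. Each of the other stations transmits in each slot independently with a fixed probability $\tau\in(0,1)$. There is no retry limit and no maximum window. A packet that finds the buffer empty begins its backoff when the current slot ends.

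All statements below, like \eqref{eq:goal}, concern this decoupled model. A network of interacting stations can behave differently, as \cite{Combes} shows for saturated stations.

\subsection{Organization}
Section II fixes notation, and Section III states the operating-point theorem, which is proved in the Appendix. Section IV contains the whole proof of \eqref{eq:goal}. That proof needs only Section II-A. Section V recovers the explicit delay formulas and compares the proofs, and Section VI concludes. Theorems are numbered as their counterparts in \cite{ZLC}.

\section{Review of Exponential Backoff}
\subsection{Slots and attempts}
There are $N$ stations, and the receiver decodes up to $M\geq1$ simultaneous packets. Idle, success and collision slots have positive lengths $T_{idle}$, $T_{succ}$ and $T_{coll}$. We write $T_{\min}$ and $T_{\max}$ for the least and greatest of these. An attempt of the tagged station collides with probability
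\begin{equation}\label{eq:pc}
p_c=p_c(\tau)=\Pr\{\mathrm{Bin}(N-1,\tau)\geq M\}<1.
\end{equation}
A slot in which the tagged station is silent has a random length $L$. It equals $T_{idle}$, $T_{succ}$ or $T_{coll}$ according as the number of transmitters is zero, between $1$ and $M$, or above $M$.

Fix $r>1$ and an integer $W_0\geq1$. Before its $i$th attempt, a packet counts down $B_i$ slots, where $B_i$ is uniform on $\{0,\dots,w_i-1\}$ and $w_i=\lceil r^{i-1}W_0\rceil$. The rounding only serves to define the model when $r^{i-1}W_0$ is not an integer. The number $R$ of attempts satisfies
\[
\Pr\{R=i\}=(1-p_c)p_c^{i-1},\qquad i\geq1.
\]
The medium-access delay, called $X_{ne}$ in \cite{ZLC}, is
\begin{equation}\label{eq:X}
X=\sum_{l=1}^{B_1+\dots+B_R}L_l+(R-1)T_{coll}+T_{succ}.
\end{equation}
Here the $L_l$ are copies of $L$, and $R$, the $B_i$ and the $L_l$ are independent. We put $\load=\lambda\E[X]\in(0,\infty]$.

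\subsection{Saturation point}
At collision probability $p$, the mean number of slots per attempt is
\begin{align}
m(p)&=(1-p)\sum_{i\geq1}p^{i-1}\,\frac{w_i+1}{2}\label{eq:m}\\
&=\frac{w_1+1}{2}+\sum_{i\geq1}\frac{w_{i+1}-w_i}{2}\,p^i.\nonumber
\end{align}
This function is nondecreasing and at least $1$. It is finite and continuous for $p<1/r$, and it tends to infinity as $p\uparrow1/r$. Hence $\tau\,m(p_c(\tau))$ increases strictly from $0$ while it is finite, and it equals $1$ at a unique point $\tau_s\in(0,1]$. When $w_i=r^{i-1}W_0$, the equation for $\tau_s$ is the saturation fixed point of \cite{Bianchi,ZLC},
\[
\tau=\frac{2(1-rp_c)}{W_0(1-p_c)+1-rp_c}.
\]

\section{System Operation Below Saturation}
A slot in which the tagged station transmits has mean length $\bar T=p_cT_{coll}+(1-p_c)T_{succ}$. If all stations transmit with probability $\tau$, a generic slot therefore has mean length $(1-\tau)\E[L]+\tau\bar T$, and it delivers a tagged packet with probability $\tau(1-p_c)$. The throughput equation of \cite{ZLC}, in packets per station per unit time, thus reads
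\begin{equation}\label{eq:throughput}
\lambda=\frac{\tau(1-p_c)}{(1-\tau)\E[L]+\tau\bar T}.
\end{equation}

\begin{theorem}\label{thm:point}
If $\lambda$ and $\tau$ satisfy \eqref{eq:throughput}, then $\load<1$ if and only if $\tau<\tau_s$.
\end{theorem}

The Appendix gives the calculation. By Remark \ref{rem:stable} below, $\load<1$ is exactly the condition for a steady state.

\section{Delay Analysis}
Except in Corollary \ref{cor:large}, $\lambda>0$ is arbitrary and need not satisfy \eqref{eq:throughput}.

\subsection{Medium-access delay}
\begin{theorem}\label{thm:access}
For real $s>0$, $\E[X^s]<\infty$ if and only if $p_c<1/r^s$.
\end{theorem}
\begin{IEEEproof}
The $i$th attempt and its countdown take $B_i+1\leq w_i$ slots, so
\[
T_{\min}(B_R+1)\leq X\leq T_{\max}(w_1+\dots+w_R).
\]
The right side is at most $Cr^R$, where $C=2T_{\max}W_0/(r-1)$. Given $R$, we have $B_R+1\geq w_R/2$ with probability at least $1/2$. On that event the left side is at least $cr^R$, where $c=T_{\min}W_0/(2r)$. Hence
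\[
\tfrac12c^s\,\E[r^{sR}]\leq\E[X^s]\leq C^s\,\E[r^{sR}].
\]
Finally, $\E[r^{sR}]=(1-p_c)r^s\sum_{i\geq0}(p_cr^s)^i$.
\end{IEEEproof}

\subsection{One cycle of the vacation queue}
Whenever its buffer is empty at a slot boundary, the station stays silent for one slot, called a vacation. A \emph{cycle} is one vacation together with the services, if any, that follow it until the buffer is empty again. Because arrivals are Poisson, cycles are independent and identically distributed.

Consider one cycle. Let $L$ be its vacation, $A_1,A_2,\dots$ the interarrival times from its start, and $X_1,X_2,\dots$ the access delays. These variables are independent, the $A_j$ are exponential with rate $\lambda$, and the $X_j$ are copies of $X$. Set
\begin{equation}\label{eq:walk}
D_0=L,\quad V_j=D_{j-1}-A_j,\quad D_j=V_j+X_j.
\end{equation}
The cycle contains $K=\inf\{j\geq1:V_j\leq0\}-1$ packets. For $1\leq j\leq K$, packet $j$ waits $V_j$ before its backoff begins and has delay $D_j$. Note that $\E[K]\geq\Pr\{A_1<L\}>0$. For measurable $g\geq0$, put
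\[
\mu_n(g)=\E\sum_{j=1}^{\min(n,K)}g(V_j),\qquad
\mu(g)=\E\sum_{j=1}^{K}g(V_j).
\]
Then $\mu_0(g)=0$ and $\mu_n(g)\uparrow\mu(g)$.

The steady-state distributions are the long-run distributions over packets. If $\E[K]<\infty$, the station is \emph{unsaturated}. The strong law, applied to cycles, then gives the steady-state wait $V$ and delay $D$ as
\begin{equation}\label{eq:steady}
\E[g(V)]=\mu(g)/\E[K],\qquad D=V+X.
\end{equation}
Here $X$ is independent of $V$, because $X_j$ is independent of the pair $(V_j,\mathbf 1\{K\geq j\})$.

If $\E[K]=\infty$, the station is \emph{saturated} and $D=\infty$. To justify this, fix $x>0$. A packet that waits at most $x$ ends its cycle with conditional probability at least $q=\Pr\{A_2\geq x+X_1\}>0$. Hence $q\,\mu(\mathbf 1_{(0,x]})\leq\sum_j\Pr\{K=j\}\leq1$. The number of such packets in a cycle thus has finite mean, while $K$ does not. By the strong law their long-run fraction is zero. The same holds if some cycle never ends, since that cycle contains only finitely many of them.

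We now derive the one relation that we need. Let $g\geq0$ be measurable, locally bounded and zero on $(-\infty,0]$. Formulas for $g$ will always refer to $x>0$. Define
\[
b(g)=\lambda\E\!\int_0^L\! g(u)\,du,\quad
Hg(x)=\lambda\E\!\int_0^X\! g(x+u)\,du.
\]

\begin{lemma}\label{lem:cycle}
For every $n\geq1$,
\begin{equation}\label{eq:step}
\mu_n(g)\leq b(g)+\mu_{n-1}(Hg).
\end{equation}
If $K<\infty$ almost surely, then
\begin{equation}\label{eq:balance}
\mu(g)=b(g)+\mu(Hg).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $G(x)=\int_{-\infty}^xg(u)\,du$. The density of $A_j$ at $t>0$ is $\lambda\Pr\{A_j>t\}$. So, for each $y$,
\begin{align*}
\E[g(y-A_j)]&=\lambda\int_0^\infty g(y-t)\Pr\{A_j>t\}\,dt\\
&=\lambda\E[G(y)-G(y-A_j)].
\end{align*}
Since $A_j$ is independent of $(D_{j-1},\mathbf 1\{K\geq j-1\})$, we may use this with $y=D_{j-1}$ on the event $\{K\geq j-1\}$. Sum over $j\leq n$, and write $J=\min(n,K+1)$. As $g(V_{K+1})=0$ when $K$ is finite, we get
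\[
\mu_n(g)=\lambda\E\sum_{j=1}^{J}\big[G(D_{j-1})-G(V_j)\big].
\]
Regrouped, the sum on the right is
\[
G(L)+\sum_{j=1}^{J-1}\big[G(V_j+X_j)-G(V_j)\big]-G(V_J).
\]
The first term contributes $b(g)$. The second contributes $\mu_{n-1}(Hg)$, because $J-1=\min(n-1,K)$ and $X_j$ is independent of $(V_j,\mathbf 1\{K\geq j\})$. Dropping $-G(V_J)\leq0$ before taking expectations gives \eqref{eq:step}.

If $K<\infty$ almost surely, sum over all $j$ instead. Then $J=K+1$ and $G(V_J)=0$, which gives \eqref{eq:balance}. Every bracketed difference above is nonnegative, so Tonelli's theorem justifies these steps even when expectations are infinite.
\end{IEEEproof}

\subsection{Conditions for bounded delay moments}
\begin{theorem}\label{thm:main}
In the model of Sections I-C and II-A, for every real $k>0$,
\[
\E[D^k]<\infty\iff\load<1\ \text{and}\ p_c<1/r^{k+1}.
\]
The cases $k=1$ and $k=2$ are \eqref{eq:goal}.
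\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm:access}, the condition $p_c<1/r^{k+1}$ is equivalent to $\E[X^{k+1}]<\infty$.

\emph{Sufficiency.} For $0<\varepsilon\leq1$, let
\[
g(x)=(1+\varepsilon x)^k,\qquad\theta=\lambda\E\int_0^Xg(u)\,du.
\]
The integral is at most $X(1+X)^k$, which has finite mean. By dominated convergence, $\theta\to\load<1$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ with $\theta<1$. For $x,u>0$ we have $g(x+u)\leq g(x)g(u)$, so $Hg(x)\leq\theta g(x)$. Thus \eqref{eq:step} gives
\[
\mu_n(g)\leq b(g)+\theta\mu_{n-1}(g),
\]
and $b(g)<\infty$ because $L\leq T_{\max}$. Starting from $\mu_0(g)=0$, we obtain $\mu(g)\leq b(g)/(1-\theta)$. Since $g(x)\geq\max(1,\varepsilon^kx^k)$, both $\E[K]$ and $\E[V^k]$ are finite. Hence $\E[D^k]\leq2^k(\E[V^k]+\E[X^k])<\infty$.

\emph{Necessity.} If $\E[D^k]<\infty$, then $0<\E[K]<\infty$, so \eqref{eq:balance} applies. With $g(x)=1$ it reads
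\begin{equation}\label{eq:count}
\E[K]=\lambda\E[L]+\load\,\E[K],
\end{equation}
which forces $\load<1$. With $g(x)=x^k$ we have $Hg(x)\geq\lambda\E[X^{k+1}]/(k+1)$ for all $x>0$. Dividing \eqref{eq:balance} by $\E[K]$ therefore gives
\[
\frac{\lambda\E[X^{k+1}]}{k+1}\leq\E[V^k]\leq\E[D^k]<\infty,
\]
as required.
\end{IEEEproof}

\begin{remark}\label{rem:stable}
The station is unsaturated if and only if $\load<1$. One direction is \eqref{eq:count}. For the other, \eqref{eq:step} with $g(x)=1$ gives $\E[K]\leq\lambda\E[L]/(1-\load)$.
\end{remark}

\begin{corollary}\label{cor:large}
Fix $M$, $r$, $W_0$ and $k>0$. For all sufficiently large $N$ and all $\lambda,\tau$ satisfying \eqref{eq:throughput}, $\E[D^k]<\infty$ if and only if $p_c<1/r^{k+1}$.
\end{corollary}
\begin{IEEEproof}
Let $p_0=1/r^{k+1}$ and $\tau_0=1/m(p_0)\in(0,1]$. By the binomial formula \eqref{eq:pc}, $p_c(\tau_0)\geq p_0$ for all large $N$. Then $p_c(\tau)<p_0$ implies $\tau<\tau_0$, so $\tau\,m(p_c(\tau))<1$ and $\tau<\tau_s$. Now apply Theorems \ref{thm:point} and \ref{thm:main}.
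\end{IEEEproof}

\section{Discussions}
\subsection{The explicit formulas}
The delay formulas of \cite{ZLC} were not needed above, but they follow from the same lemma. Let $\load<1$, and let $Y$ have density $\Pr\{L>u\}/\E[L]$ on $u>0$. Dividing \eqref{eq:balance} by $\E[K]=\lambda\E[L]/(1-\load)$ gives
\begin{equation}\label{eq:normalized}
\E[g(V)]=(1-\load)\E[g(Y)]+\E[Hg(V)].
\end{equation}
Write $Z^*(s)=\E[e^{-sZ}]$ for $s>0$. For $g(x)=e^{-sx}$ we have $Hg=\lambda s^{-1}(1-X^*(s))g$ on $x>0$, and so
\[
D^*(s)=X^*(s)V^*(s)=\frac{(1-\load)\,sX^*(s)Y^*(s)}{s-\lambda+\lambda X^*(s)}.
\]
This is the transform used in \cite{ZLC}. Theorem \ref{thm:main} thus concerns the same delay distribution.

Next take $g(x)=x$ and $g(x)=x^2$ in \eqref{eq:normalized}. Under the respective conditions in \eqref{eq:goal}, Theorem \ref{thm:main} makes all terms finite. With $a=\lambda\E[X^2]/(2(1-\load))$, we find
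\begin{align*}
\E[V]&=\E[Y]+a,\\
\E[V^2]&=\E[Y^2]+2a\E[V]+\frac{\lambda\E[X^3]}{3(1-\load)}.
\end{align*}
Since $V$ and $X$ are independent, these give the expressions of \cite{ZLC}:
\begin{align*}
\E[D]&=\E[X]+\E[Y]+a,\\
\Var[D]&=\Var[X]+\Var[Y]+a^2+\frac{\lambda\E[X^3]}{3(1-\load)}.
\end{align*}

\subsection{Comparison with earlier proofs}
Four steps of the earlier routes have been removed.
\begin{itemize}
\item \emph{Expanding the moments of $X$.} The last window is comparable to all the windows together, so no power of a sum has to be expanded or estimated term by term.
\item \emph{The vacation decomposition.} Within a cycle, the vacation is just the initial value $D_0$. It contributes the constant $b(g)$.
\item \emph{A separate stability theorem.} Inequality \eqref{eq:step} holds before a steady state is known to exist. Since the weight is at least $1$, the moment bound also bounds $\E[K]$. The critical load $\load=1$ is excluded by \eqref{eq:count}, with no appeal to recurrence of random walks.
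\item \emph{Differentiation, or induction on the order.} The weight $(1+\varepsilon x)^k$ is contracted by $H$, so no lower-order terms appear. Jitter takes no more work than mean delay.
\end{itemize}
A general drift inequality gives only sufficiency. With Poisson arrivals the calculation is exact, which is why it also gives necessity.

\section{Conclusions}
We have proved that, in the decoupled EB model with Poisson arrivals and unlimited backoff stages, the packet delay has a finite moment of order $k>0$ exactly when $\load<1$ and $p_c<1/r^{k+1}$. This contains the mean-delay and jitter conditions of Zhang, Liew and Chen, in both directions and including the boundary cases. The proof consists of a two-sided bound on the access delay and one regrouped sum over a cycle. It does not address the accuracy of the decoupling assumption, or the super-linear throughput scaling that \cite{ZLC} demonstrates numerically for large $N$.

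\appendices
\section{Proof of Theorem \ref{thm:point}}
By \eqref{eq:m}, a packet counts down $(m(p_c)-1)/(1-p_c)$ slots on average. Also $\E[R]=1/(1-p_c)$. Taking expectations in \eqref{eq:X} gives
\[
(1-p_c)\E[X]=(m(p_c)-1)\E[L]+\bar T.
\]
Together with \eqref{eq:throughput}, this yields
\[
\load-1=\frac{\big(\tau\,m(p_c)-1\big)\E[L]}{(1-\tau)\E[L]+\tau\bar T},
\]
where both sides are $+\infty$ if $p_c\geq1/r$. Hence $\load<1$ if and only if $\tau\,m(p_c(\tau))<1$. By Section II-B, this is the same as $\tau<\tau_s$. \hfill$\blacksquare$

\end{document}
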